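# Bootstrapping the Difficulty Ranking: Near-Optimal Difficulty Adaptation without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tutoring agent with a large question bank and short sessions cannot try every question on every user. Methods such as bootstrapped policy gradient avoid this by relying on a difficulty ranking supplied in advance. This paper shows that the ranking need not be supplied. Suppose that $N$ users are drawn independently from an unknown population, and that each spends $T$ steps on a bank of $A$ questions with noisy grades. If the users share an unknown ranking and their response curves are otherwise arbitrary, a polynomial-time agent achieves total regret $\tilde O(N\sqrt T+\sqrt{ANT})$, which is optimal up to logarithmic factors. The same rate holds for every unknown family of rankings of bounded *width*. This covers prerequisite structures and user groups with different rankings. A dichotomy follows for every class of ordinal priors closed under removing questions. Either this rate is achievable without knowing the prior, or, in the worst case, even full knowledge of the population is no better than treating each user as an unstructured bandit.

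## KEYWORDS

Multi-armed Bandit; Difficulty Adaptation; Intelligent Tutoring Systems; Meta-Learning; Minimax Regret

## 1 INTRODUCTION

An online tutor should give each user questions that are neither too easy nor too hard. The bank may hold thousands of questions while a session lasts a few dozen steps. The tutor must therefore rule out most questions without presenting them.

Research on this problem usually assumes that the relations among questions are known. Noisy binary search [9] and monotone thresholding bandits [7] work along a given order. Maple [13] takes a difficulty ranking as input, and latent order bandits [5] take a list of partial orders. The closest work to ours is the bootstrapped policy gradient (BPG) of Zhang and Goh [16]. It turns a known ranking into sets of better and worse actions, and shifts probability between these sets after each answer. Its authors prove convergence of the expected update, and identify obtaining such sets without prior information as an obstacle to wider use.

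The natural source of the missing information is the stream of users, and deployed systems do calibrate questions from responses [14]. Existing guarantees, however, do not cover this setting. Bandit meta-learning helps when few arms are ever optimal [4]. Clustered bandits attain a rate of the same form as ours when recurring users have a few distinct reward vectors and incoherence conditions hold [11]. Here, even under one shared ranking, every question can be optimal for somebody and the reward matrix can have full rank. Estimators for permuted monotone matrices [10] control an average over entries, which does not locate the single question that a user needs. Prior estimation for active learning [15] assumes a known concept class. To our knowledge, the minimax regret was not known even for one hidden ranking.

We obtain three results. First, we give a method that learns better and worse sets from users who each answer few questions. It applies to any unknown family of rankings of bounded width. Second, we use it to build an agent whose $i$-th user has expected regret

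$$\tilde O\big(\sqrt{T(1+A/i)}\big).$$

After about $A$ users, each new user is thus served as well as if a ranking were known, up to logarithmic factors. No parametric, smoothness or gap assumption is needed. Third, we prove that the total regret is optimal up to logarithmic factors. We also show that bounded width separates the ordinal priors that can be learned at this rate from those that are useless in the worst case even when known.

## 2 BACKGROUND

### 2.1 Problem Formulation

Let $\mathcal A$ be a bank of $A\ge2$ questions and $G\in[0,1]$ a target grade. A user $u$ has a grade distribution on $[0,1]$ for each question, and each presentation gives an independent draw from it. The *offset* $f_u(a)$ is the mean grade on $a$ minus $G$. A positive offset means that $a$ is too easy.

Users $u_1,\dots,u_N$ are drawn independently from an unknown population. They arrive one at a time, stay for $T$ steps, and never return. At each step the agent presents a question $a_{i,t}$ and observes the grade. The regret of user $i$ is

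$$R_i=\sum_{t=1}^T\big(|f_{u_i}(a_{i,t})|-m_{u_i}\big),\qquad m_u=\min_a|f_u(a)|. \tag{1}$$

This is the objective of [16] applied to the mean grade, which keeps it meaningful for pass/fail grades.

### 2.2 Prior Knowledge and Its Width

A *ranking* orders the questions by easiness, with ties allowed. A *prior* $\mathcal F$ is a nonempty set of rankings. A user *follows* $\mathcal F$ if, for some ranking in $\mathcal F$, we have $f_u(a)\ge f_u(b)$ whenever $a$ is ranked at least as easy as $b$.

Call a set $B\subseteq\mathcal A$ *unordered* if each of its members is strictly easiest in $B$ under some ranking of $\mathcal F$, or if each of its members is strictly hardest in $B$ under some ranking of $\mathcal F$. The **width** of $\mathcal F$ is the largest size of an unordered set.

- A single ranking, as in [16], has width 1.
- The rankings consistent with a prerequisite partial order [6] have width equal to the size of its largest antichain. For example, $d$ unrelated skills with one ranking each give width $d$.
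- Width is subadditive under unions. So $r$ user groups, each with its own $d$-skill structure, give width at most $rd$.

We assume that all users follow some prior of width at most $w$. The agent knows only $\mathcal A$, $G$, $N$, $T$ and $w$.

An *upper set* is a set $\{a:f_u(a)>c\}$ for some user $u$ and real $c$. A *lower set* is the complement of an upper set. Both are called *level sets*. Width is closely related to the star number [8] of the level sets. Part (1) below appears, for bipartite graphs, in [2].

**Lemma 2.1.**

1. *Every collection of upper sets has a subcollection of at most $w$ members with the same union, and one with the same intersection. The same holds for lower sets.*
2. *Every nonempty $B\subseteq\mathcal A$ has a subset of size at most $w$ on which every user attains $\max_B f_u$. The same holds for $\min_B f_u$.*
3. *The upper sets have at most $(k+1)^w$ distinct intersections with any set of at most $k$ questions.*

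*Proof.* (1) In a minimal subcollection with the same union, each member contains a question lying in no other member. These questions form an unordered set. Take complements for intersections.

(2) In a minimal subset with this property, each member is the strict maximum (or minimum) of the subset for some user. So the subset is unordered.

(3) A shattered set is unordered, so the VC dimension is at most $w$. Apply Sauer's lemma [12]. □

## 3 LEARNING THE BETTER AND WORSE SETS

### 3.1 Motivation

With one ranking and no noise, matching users to questions resembles matching nuts to bolts [1], and quicksort is the natural approach. Two obstacles arise. No user stays long enough to partition the bank. Moreover, when there are several rankings, a question may be needed on both sides of a pivot. Copying such questions at every level can multiply the learning cost by a power of $A$.

For the first obstacle, we group users by their answers to a few random questions and let each group share the work. For the second, we copy a question only when some group shows that it conflicts with the pivot. Bounded width limits this to $2w$ times along any path. This argument is related to the induction on matchings and co-matchings that Atminas [2] uses to decompose fully known graphs. Questions that we cannot classify are postponed.

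We first treat a search problem at a fixed tolerance $\gamma>0$. In this section each user has a threshold $\theta_u\ge0$ and two answer tables $y_u,z_u:\mathcal A\to\{-1,0,1\}$. For $s=\pm1$ they satisfy

$$
\begin{aligned}
y_u(a)=s&\ \Rightarrow\ sf_u(a)>\theta_u+\gamma, &\quad y_u(a)=0&\ \Rightarrow\ |f_u(a)|\le\theta_u+2\gamma,\\
z_u(a)=s&\ \Rightarrow\ sf_u(a)>\theta_u, &\quad z_u(a)=0&\ \Rightarrow\ |f_u(a)|\le\theta_u+\gamma.
\end{aligned}\tag{2}
$$

Users, with their thresholds and tables, are independent draws from a law $\nu$. A *probe* reads one table entry. Section 4 implements probes with noisy grades. A *hit* is a $y$-probe with answer 0. A search *misses* if it has no hit although $m_u\le\theta_u$.

### 3.2 Bootstrapped Search Forest

The inputs are a batch size $n\ge1$ and a quota $K\ge1$. Throughout the paper, put

$$H=2ANT,\qquad \lambda=\lceil100w^2\ln H\rceil,\qquad \delta=\frac1{12w^24^w\lambda},\qquad k=\frac{\lambda}{\delta^2},$$

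$$L=8w\,4^w\lambda^2(k+1)^w(1+w\lambda)^{2w}=2^{O(w^2)}(\ln H)^{O(w)}.$$

**Searching.** Each node $v$ of the forest holds a set of questions $Q_v$. A user visits every root.

If $|Q_v|\le K$, the node is a *leaf*, and a visitor is $y$-probed on all of $Q_v$.

Otherwise it is an *inner node*, with a list $S$ of *anchor* questions and a *pivot* $p\in S$. A visitor is $y$-probed on $S$. If some answer is 0, she has a hit and goes no further below $v$. If not, her answers form a *pattern* $x:S\to\{\pm1\}$, and she visits all children on *branch* $x(p)$.

**Training an inner node.** Write $Q=Q_v$ and $\tau=\tau_v=\lambda|Q|/(nK)$.

1. Draw $k$ anchors independently and uniformly from $Q$. Send a batch of $n$ new users down the tree. Each one who reaches $v$ and has a pattern is $z$-probed on her own uniformly random $K$-subset of $Q$.

2. Let $X$ be the set of patterns shown by at least $2wn\tau$ users of the batch. For $x\in X$, set the *label* $\ell_x(a)=s\in\{\pm1\}$ if users with pattern $x$ gave at least one $z$-answer on $a$ and all these answers were $s$. Otherwise set $\ell_x(a)=0$.

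3. Give each anchor $b$ the score $|\{x\in X:x(b)=1\}|$. Let $p$ have median score among the $k$ draws. For $s=\pm1$ put
$$X^s=\{x\in X:x(p)=s\},\qquad D^s=\{a\in Q:\ell_x(a)\ne s\text{ for some }x\in X^s\}.$$

4. Choose *witnesses* $Y^s\subseteq X^s$, with $|Y^s|\le w$, to maximize the size of
$$E^s=\{a\in Q:\ell_x(a)=-s\text{ for some }x\in Y^s\}\subseteq D^s.$$
The questions in $D^+\setminus E^+$ and $D^-\setminus E^-$ are *deferred*.

5. On branch $s$, create a *main child* holding $E^s\setminus D^{-s}$. Also create one *shared child* for each $x\in Y^{-s}$. Put each $a\in E^+\cap E^-$ into the shared child of the first such $x$ with $\ell_x(a)=s$. Discard empty children.

For a user who answers $s$ on the pivot, $D^s$ is the learned better set and $Q\setminus D^s$ is the learned worse set. By construction,

$$\text{every question of }D^s\text{ is deferred or lies in a child on branch }s. \tag{3}$$

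**Growing the forest.** The first root holds $\mathcal A$. A tree is trained one generation at a time, and all inner nodes of a generation use the same batch. When a tree is complete, the questions deferred anywhere in it form the next root. We stop when no question is deferred.

### 3.3 Sample Complexity Analysis

**Theorem 3.1.** *(Search Forest Theorem) With probability at least $1-H^{-20}$ over training, the following hold.*

1. *Training uses at most $\lambda^2$ batches, and $\sum_v|Q_v|\le2\cdot4^w\lambda A$.*
2. *No user, during or after training, receives more than $LK$ probes.*
3. *The search misses for a new user with probability at most $LA/(nK)$.*

The proof is in the Appendix. For fixed $w$, the miss probability is thus about $A$ divided by the total number of training probes. This holds however the probes are divided between the number of users and the quota per user, which is what allows both short and long sessions.

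## 4 DIFFICULTY ADAPTATION

We now combine forests at several tolerances into an agent for objective (1).

**Probes.** Imagine that each user arrives with a hidden stack of $T$ independent grades for each question. Let $\hat f_t(a)$ be the average of the first $t$ of them, minus $G$. Put $r_t=\sqrt{\lambda/t}$.

For $t=1,2,\dots$, the procedure $\mathrm{Probe}(a,c,\gamma)$ returns the sign of $\hat f_t(a)$ if $|\hat f_t(a)|>c+r_t$. Failing that, it returns 0 if $r_t\le\gamma/2$. Every probe reads the stack from the start, and presents the question only when it needs an unseen grade. Its answer is therefore a fixed function of the stack. We set

$$z_u(a)=\mathrm{Probe}(a,\theta_u,\gamma),\qquad y_u(a)=\mathrm{Probe}(a,\theta_u+\gamma,\gamma).$$

**Ladders.** For a batch size $n$, define

$$\varepsilon_n^2=\frac{10\lambda^2L^2(1+A/n)}{T},\qquad \gamma_j=\frac14\Big(\frac34\Big)^j,\qquad K_j=\Big\lceil\frac{LA\gamma_j}{n\varepsilon_n}\Big\rceil. \tag{4}$$

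The *levels* are those $j\ge0$ with $\gamma_j\ge\varepsilon_n$. There are at most $\lambda$ of them, since $\varepsilon_n\ge T^{-1/2}$. An *$n$-ladder* has one forest per level, with batch size $n$, tolerance $\gamma_j$ and quota $K_j$.

To run a ladder on a user, start with $b_0=0$ and a fixed question $\hat a$. At level $j$, search the forest with $\theta_u=b_j+\gamma_j$. If there is a hit, let $\hat a$ be the first hit and put $b_{j+1}=b_j$. Otherwise put $b_{j+1}=\theta_u$. The output is the final $\hat a$.

The levels are trained in order. A user who trains level $j$ first runs the finished levels below $j$, which determines her threshold. In the 1-ladder every $K_j\ge A$, so each forest is a single leaf and needs no training. Table 1 gives the complete agent.

**Table 1: Difficulty adaptation without a given ranking**

> **Input:** bank $\mathcal A$, target $G$, and $N,T,w$
> **Initialize:** the 1-ladder
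> **For** $n=2,4,8,\dots$, and for each of the next $\lambda^3n$ users:
> 1. Run the finished $(n/2)$-ladder to obtain $\hat a$.
> 2. If the $n$-ladder is unfinished, use this user in its current training batch.
> 3. Present the question $\hat a$ from step 1 for the remaining steps.

If a forest ever violates part (1) or (2) of Theorem 3.1, the agent presents a fixed question from then on.

**Theorem 4.1.** *(Regret without Prior Knowledge) Suppose the users follow an unknown prior of width at most $w$. Then the agent in Table 1 satisfies, for every $i\le N$,*

$$\mathbb E R_i\le2\lambda^4L\sqrt{T(1+A/i)}.$$

*Consequently,*

$$\sum_{i=1}^N\mathbb E R_i\le 2^{O(w^2)}\big(\ln (2ANT)\big)^{O(w)}\,\big(N\sqrt T+\sqrt{ANT}\big).$$

*For fixed $w$, the running time is polynomial in $A$, $N$ and $T$.*

*Proof.* **Regular users.** Call a user *regular* if $|\hat f_t(a)-f_u(a)|\le r_t$ for all $a$ and all $t\le T$. By Hoeffding's inequality, all $N$ users are regular except with probability $He^{-2\lambda}$. Conditioned on this event they remain independent and identically distributed, and we work under this conditional law.

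The tables of a regular user satisfy (2). Once the levels below $j$ are fixed, her threshold and tables at level $j$ are fixed functions of her stacks. Theorem 3.1 therefore applies to each forest. At most $N$ forests begin training, so all satisfy its conclusions except with probability $NH^{-20}$. The two exceptional events add at most 1 to $\mathbb ER_i$. Outside them, $\lambda^3n$ users suffice to finish the $n$-ladder.

**Cost of one probe.** A probe reads $t\le\lceil4\lambda/\gamma^2\rceil\le5\lambda/\gamma^2$ grades. This is at most $T$ when $\gamma\ge\varepsilon_n$. If $t>1$, the probe did not stop at $t-1$, so $|f_u(a)|-c\le2r_{t-1}$. Hence

$$t\,(|f_u(a)|-c)_+\le1+2\sqrt{\lambda(t-1)}\le5\lambda/\gamma. \tag{5}$$

**Accuracy of a ladder.** Consider a new user and an $n$-ladder, finished or not. Let $\xi$ be the sum of $\gamma_j$ over the finished levels at which her search misses. She is independent of the finished forests. By Theorem 3.1(3) and (4), level $j$ misses with probability at most $\varepsilon_n/\gamma_j$. Thus $\mathbb E\xi\le\lambda\varepsilon_n$.

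After levels $0,\dots,j-1$ have been run, we have

$$|f_u(\hat a)|\le b_j+4\gamma_j,\qquad b_j\le m_u+\xi. \tag{6}$$

The first inequality holds for $j=0$. After a hit at level $j$, (2) gives $|f_u(\hat a)|\le b_j+3\gamma_j=b_{j+1}+4\gamma_{j+1}$. Without a hit, $b_{j+1}+4\gamma_{j+1}=b_j+4\gamma_j$. For the second inequality, a hit leaves $b_j$ unchanged, a miss raises it by $\gamma_j$, and in the remaining case $b_{j+1}=\theta_u<m_u$.

By (6), the output of a finished ladder costs at most $\xi+4\varepsilon_n$ per step.

**Cost of a ladder.** A probe at level $j$ uses $c\le b_j+2\gamma_j\le m_u+\xi+2\gamma_j$. Each of its steps costs at most $(|f_u(a)|-c)_++2\gamma_j+\xi$. By (5), the probe costs at most $15\lambda/\gamma_j$, plus $\xi$ per step.

Level $j$ uses at most $LK_j$ probes, and (4) gives

$$\frac{LK_j}{\gamma_j}\le\frac{L^2(1+A/n)}{\varepsilon_n}=\frac{\varepsilon_nT}{10\lambda^2}.$$

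Sum over at most $\lambda$ levels. Running or training the ladder takes at most $\sum_j5\lambda LK_j/\gamma_j^2\le T/2$ steps. It costs at most $\frac32\varepsilon_nT$, plus $\xi$ per step. In particular, steps 1 and 2 of Table 1 fit into one session.

**Total.** Let user $i$ arrive when the loop variable is $n$, so that $i\le2\lambda^3n$. Adding the two ladders and the remaining steps, and using $\varepsilon_n\le\varepsilon_{n/2}$ and $\lambda\ge100$, we get

$$\mathbb ER_i\le(2\lambda+7)\,\varepsilon_{n/2}T+1\le3\sqrt{10}\,\lambda^2L\sqrt{T\Big(1+\frac{4\lambda^3A}{i}\Big)}+1\le2\lambda^4L\sqrt{T(1+A/i)}.$$

The total bound follows from $\sum_{i\le N}\sqrt{1+A/i}\le N+2\sqrt{AN}$.

Finally, the forests have polynomial size. By Lemma 2.1(3) a node has at most $(k+1)^w$ patterns, so for fixed $w$ its witnesses can be found by enumeration. □

## 5 GENERALIZATION TO ARBITRARY ORDINAL PRIORS

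We now show that the rate of Theorem 4.1 is optimal and that its assumptions are needed. Put $\psi(B,t)=\frac1{32}\min\{t,\sqrt{Bt}\}$.

**Theorem 5.1.** *(Lower Bounds) Let $G=1/2$ and let grades be binary. For every agent, the following hold for the total expected regret.*

1. *It is at least $\max\{\psi(A,NT),\,N\psi(2,T)\}$ on some population that shares one ranking.*
2. *If the whole bank is unordered for $\mathcal F$, it is at least $N\psi(A,T)$ on some population following $\mathcal F$, even if the agent is told the population.*
3. *If $N\le A/2$, it is at least $N\psi(A/2,T)$ on some fixed sequence of users who share one ranking.*
4. *If $N\le A/2$, it is at least $N\psi(A,T)/2$ on some population following a prior of width at most $4\log_2A+2$.*

*Proof.* We use the standard argument of [3]. Suppose every question has a known offset $\pm\gamma$, except that one *needle*, uniform among $B\ge2$ candidates, has offset 0. For a horizon $t$, take $\gamma=\frac18\min\{1,\sqrt{B/t}\}$.

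Let $t_b$ count the presentations of $b$. Let $\mathbb E_b$ refer to needle $b$, and $\mathbb E_0$ to the instance with no needle. The divergence of a Bernoulli$(\frac12\pm\gamma)$ law from a fair coin is at most $4\gamma^2$. Pinsker's inequality gives

$$\mathbb E_bt_b\le\mathbb E_0t_b+t\gamma\sqrt{2\,\mathbb E_0t_b}.$$

The average over $b$ is at most $t/B+t\gamma\sqrt{2t/B}\le3t/4$. So the average regret is at least $\gamma t/4=\psi(B,t)$. It suffices below to bound the average regret over a random instance.

(1) For the first term, make all users identical, with one needle among $A$ questions and horizon $NT$. For the second, give each user independently the offsets $(0,\gamma,\dots,\gamma)$ or $(-\gamma,0,\dots,0)$ with equal probability. These users share a ranking. Each poses a new problem with $B=2$, since the last $A-1$ questions are identical.

(2) Suppose each question is strictly easiest under some ranking. A user with offset 0 on one question and $-\gamma$ elsewhere follows $\mathcal F$. Give each user an independent uniform needle. The other case is symmetric.

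(3) Order the bank uniformly at random as $a_1,\dots,a_A$. Give user $i$ offset 0 on $a_i$, offset $+\gamma$ before it and $-\gamma$ after it, with $\gamma$ chosen for $B=A-i+1$. Earlier observations depend only on $a_1,\dots,a_{i-1}$. Given these, $a_i$ is uniform among $A-i+1>A/2$ candidates.

(4) Let $q=\lceil4\log_2A\rceil+2$. Call a $q\times q$ sign matrix *bad* if every row has at most two plus signs, or every row has at most two minus signs. For $q\le A$, a random $A\times A$ sign matrix has a bad submatrix with probability at most $2(A^2q^22^{-q})^q<1$. Fix a matrix with no bad submatrix.

Each row defines a user type, with offsets $\gamma$ times that row, except for an independent uniform needle. An unordered set of size $q$ would involve $q$ distinct types and give a bad submatrix. So the width is at most $q-1$ wherever the needles are. Draw types uniformly. Each user has a previously unseen type with probability at least $1/2$, and she then poses a new problem with $B=A$. □

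By Theorems 4.1 and 5.1(1), for every fixed $w$ the minimax regret is

$$\tilde\Theta\big(\min\{NT,\ N\sqrt T+\sqrt{ANT}\}\big).$$

Part (3) shows that random arrival cannot be replaced by arbitrary arrival. Part (4) with $T=A=2N$ exceeds $N\sqrt T+\sqrt{ANT}$ by a factor of order $\sqrt A=2^{\Omega(w)}$. So the prefactor in Theorem 4.1 cannot be polynomial in $w$ and $\ln H$.

**Corollary 5.2.** *(Dichotomy) Let $\mathcal C$ be any class of priors on finite banks that is closed under removing questions. Exactly one of the following holds.*

1. *The widths in $\mathcal C$ are bounded. A polynomial-time agent that is not told the prior then has regret $\tilde O(N\sqrt T+\sqrt{ANT})$ throughout $\mathcal C$.*
2. *The widths are unbounded. For all $A\ge2$, $N$ and $T$, some prior in $\mathcal C$ on $A$ questions then forces regret $\Omega(N\min\{T,\sqrt{AT}\})$, even if the agent is told the population. Up to logarithmic factors, this regret is achievable with no structure at all.*

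*Proof.* The first case is Theorem 4.1. In the second, subsets of unordered sets are unordered. Restrict a prior to an unordered set of size $A$ and apply Theorem 5.1(2).

For the last claim, run the 1-ladder with parameter $w=1$ on each user and then present its output. Its forests are single leaves, which never miss for any regular user. The proof of Theorem 4.1 then gives regret $\tilde O(\sqrt{AT})$ per user. □

## 6 DISCUSSION AND CONCLUSION

The better and worse sets that BPG receives as input can be learned from the users. Up to logarithmic factors, the added regret is that of one $A$-armed bandit shared by the whole population. This holds for a single ranking, for prerequisite orders of bounded width, and for a bounded number of groups that disagree about difficulty. By Corollary 5.2, it holds for every class of ordinal priors, closed under removing questions, that is useful in the worst case.

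The results have several limits. The agent is a search procedure and not a policy gradient method. Its logarithmic factors are large even for $w=1$, so the theorems determine rates and we make no empirical claim. As in the model of [16], questions may be repeated and a user's ability is fixed within a session. The second case of the dichotomy is a worst-case statement, and particular populations of large width may still be easy.

It remains open whether a gradient method can attain the same rate, and how the rate changes when a small fraction of users violate the prior.

## APPENDIX

## A PROOF OF THEOREM 3.1

Let $U_v$ be the set of users in the population who would visit node $v$. Both $U_v$ and $Q_v$ can only shrink from parent to child.

For $s=\pm1$, an *$s$-matching* of size $q$ consists of users $u_1,\dots,u_q$ and questions $a_1,\dots,a_q$ such that

$$sf_{u_i}(a_i)<0,\qquad sf_{u_i}(a_j)>0\quad(j\ne i).$$

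Its questions are distinct and form an unordered set, so $q\le w$. Let $c^s(v)\in\{0,\dots,w\}$ be the largest size of an $s$-matching with users in $U_v$ and questions in $Q_v$.

A user is *lost* at an inner node $v$ if she has a pattern $x$ there and some $a\in Q_v\setminus D^{x(p)}$ has $|f_u(a)|\le\theta_u$. Call the node *sound* if:

- **(S1)** it defers at most $6w^2\delta|Q_v|$ questions;
- **(S2)** each main child holds at most $\frac34|Q_v|$ questions;
- **(S3)** each shared child $v'$ on branch $s$ has $c^s(v')\le c^s(v)-1$;
- **(S4)** the users lost at $v$ have probability at most $4w(k+1)^w\tau_v$.

Proposition B.1 shows that each inner node is sound with high probability. We first derive the theorem when all trained nodes are sound.

**Depth.** Neither $c^+$ nor $c^-$ increases along a path. By (S3), a path enters at most $2w$ shared children. By (S2), it enters at most $\log_{4/3}A$ main children. Each tree therefore has at most $\lambda$ generations.

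**Size.** Give a node weight $2^{-h}$, where $h\le2w$ counts the shared children on the path to it. A question of $Q_v$ passes to one main child, to two shared children, or to no child. So in each generation, the nodes containing a given question have total weight at most 1. There are thus at most $4^w$ of them.

A tree with root set $Q_0$ consequently has $\sum_v|Q_v|\le4^w\lambda|Q_0|$. By (S1), it defers at most $6w^2\delta\,4^w\lambda|Q_0|=|Q_0|/2$ questions. The root sets halve, so there are at most $1+\log_2A\le\lambda$ trees. This proves part (1).

**Probes.** From each node a user moves to at most one main child and $w$ shared children. Within one generation of a tree, each node she visits is described by a word over $\{0,\dots,w\}$. These words have the same length, less than $\lambda$, and at most $2w$ nonzero letters. There are at most $(1+w\lambda)^{2w}$ such words.

She therefore visits at most $\lambda^2(1+w\lambda)^{2w}$ nodes in the forest. A visit uses at most $k+K\le2kK$ probes. This proves part (2).

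**Misses.** Suppose $|f_u(a)|\le\theta_u$ and $u$ has no hit. Take the last tree whose root contains $a$. In this tree $a$ is never deferred. Let $v$ be a deepest node of it that contains $a$ and is visited by $u$.

By (2), $y_u(a)=0$, so $v$ is not a leaf. As $u$ has no hit, she has a pattern $x$ at $v$. By (3) and the choice of $v$, we have $a\notin D^{x(p)}$. So $u$ is lost at $v$. By (S4) and part (1), the miss probability is at most

$$4w(k+1)^w\frac{\lambda}{nK}\sum_v|Q_v|\le\frac{LA}{nK}.$$

This proves part (3).

**Probability.** The size bound also applies to the partial forest, up to and including the first generation with an unsound node. Hence at most $2\cdot4^w\lambda A$ nodes are trained with all earlier generations sound. By Proposition B.1, the probability that any node is unsound is at most $4^{w+1}\lambda Ae^{-0.3\lambda}$. Since $4^{w+1}A\le H^{w+2}\le e^{0.03\lambda}$ and $\lambda\le e^{0.07\lambda}$, this is at most $e^{-0.2\lambda}\le H^{-20}$. □

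## B PROOF OF PROPOSITION B.1

**Proposition B.1.** *Conditioned on all earlier generations and trees, an inner node $v$ is sound with probability at least $1-2e^{-0.3\lambda}$.*

*Proof.* Write $Q=Q_v$, and let a bar denote complement in $\mathcal A$. Define the level sets

$$C_u^s=\{a:sf_u(a)>\theta_u+\gamma\},\qquad s=\pm1.$$

By (2), $a\in C_u^s$ implies $z_u(a)=s$.

Let $U_x\subseteq U_v$ be the set of users with pattern $x$. For $u\in U_x$ and an anchor $b$, (2) shows that

$$b\in C_u^s\iff x(b)=s. \tag{7}$$

So by Lemma 2.1(3), at most $(\min\{k,A\}+1)^w$ patterns have $U_x\neq\emptyset$. We consider only these.

**Sampling events.** Let $\mathcal B$ consist of all sets

$$(B_1\cup\dots\cup B_w)\cap B_{w+1}\cap\dots\cap B_{2w},$$

where each $B_i$ is a level set. Since $\emptyset$ and $\mathcal A$ are level sets, shorter unions and intersections are included. Lemma 2.1(3) gives $|\mathcal B|\le(2(A+1)^w)^{2w}\le H^{4w^2}$. Consider three events.

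- **(E1)** For every $B\in\mathcal B$, the ratio $|B\cap Q|/|Q|$ is at most $\delta$ plus the fraction of the $k$ anchor draws that lie in $B$.
- **(E2)** Every $x\in X$ has $\nu(U_x)>w\tau$, and every $x\notin X$ has $\nu(U_x)\le4w\tau$.
- **(E3)** For all $x$, $s$ and $a\in Q$: if the set $\{u\in U_x:sf_u(a)\le\theta_u\}$ has probability above $\tau$, then some batch user in this set is $z$-probed on $a$ at $v$.

By Hoeffding's inequality, (E1) fails with probability at most $H^{4w^2}e^{-2\lambda}$.

Now fix the anchors. Since $n\tau\ge\lambda$, the multiplicative Chernoff bounds show that (E2) fails for a given pattern with probability at most $e^{-\lambda/3}$. For a given triple $(x,s,a)$, (E3) fails with probability at most $(1-\tau K/|Q|)^n\le e^{-\lambda}$.

The total failure probability is at most $H^{4w^2}e^{-2\lambda}+H^{w+2}e^{-\lambda/3}\le2e^{-0.3\lambda}$. Assume from now on that all three events hold.

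**Labels.** For $x\in X$, let

$$\Delta_x=Q\setminus\Big(\bigcap_{u\in U_x}C_u^+\ \cup\ \bigcap_{u\in U_x}C_u^-\Big).$$

Fix $u_x\in U_x$. Every question of $\Delta_x$ lies in $\overline{C^+_{u_x}}\cap\overline{C^-_{u_x}}$, or in $C^s_{u_x}\cap\bigcup_{u\in U_x}\overline{C^s_u}$ for some $s$. By Lemma 2.1(1), each of the two unions needs at most $w$ terms. Thus $\Delta_x$ is covered by at most $2w+1$ members of $\mathcal B$. By (7), none of them contains an anchor. Then (E1) gives

$$|\Delta_x|\le3w\delta|Q|. \tag{8}$$

For $x\in X$ and $a\in Q$, the labels satisfy

$$a\in C_u^s\text{ for all }u\in U_x\ \Longrightarrow\ \ell_x(a)=s, \tag{9}$$

$$\ell_x(a)=s\ \Longrightarrow\ \nu\{u\in U_x:sf_u(a)\le\theta_u\}\le\tau. \tag{10}$$

To prove (9), note that every $u\in U_x$ has $-sf_u(a)\le\theta_u$, and that $\nu(U_x)>\tau$ by (E2). By (E3) some user of $U_x$ is $z$-probed on $a$, and every such answer is $s$. Statement (10) follows from (E3), because a user with $sf_u(a)\le\theta_u$ cannot answer $s$.

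**Proof of (S1).** Apply Lemma 2.1(1) to the sets $\overline{C_u^s}$, over all users whose pattern lies in $X^s$. It gives at most $w$ users $u_i$, with patterns $x_i\in X^s$, whose sets have the same union.

Let $a\in D^s$. By (9), $a$ lies in this union, so $a\notin C_{u_i}^s$ for some $i$. Either $a\in\Delta_{x_i}$, or $a\in C_u^{-s}$ for all $u\in U_{x_i}$. In the second case $\ell_{x_i}(a)=-s$ by (9).

By (8), the patterns $x_i$ used as witnesses would leave at most $3w^2\delta|Q|$ questions of $D^s$ uncovered. The maximizing choice $Y^s$ does at least as well. Sum over the two signs.

**Proof of (S2).** By Lemma 2.1(1), choose $Y'\subseteq X^{-s}$ with $|Y'|\le w$ and $\bigcap_{x\in Y'}C^{-s}_{u_x}=\bigcap_{x\in X^{-s}}C^{-s}_{u_x}$. Put

$$B=\Big(\bigcup_{x\in Y^s}C_{u_x}^{-s}\Big)\cap\bigcap_{x\in Y'}C_{u_x}^{-s}\ \in\ \mathcal B.$$

A question of the main child $E^s\setminus D^{-s}$ has label $-s$ for some $x\in Y^s$ and for every $x\in Y'$. By (9), a question outside $\Delta_x$ with $\ell_x(a)=-s$ lies in $C_{u_x}^{-s}$. So the main child is contained in $B\cup\bigcup_{x\in Y^s\cup Y'}\Delta_x$.

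By (7), an anchor in $B$ has value $-s$ in every pattern of $X^{-s}$ and in at least one pattern of $X^s$. The pivot has value $-s$ exactly in the patterns of $X^{-s}$. All anchors in $B$ therefore have scores strictly on the same side of the median, so they make up at most half of the draws. By (E1) and (8), the main child has at most

$$\big(\tfrac12+\delta+6w^2\delta\big)|Q|\le\tfrac34|Q|$$

questions.

**Proof of (S3).** Let $v'$ be the shared child of $x\in Y^{-s}$ on branch $s$. Take a largest $s$-matching $(u_i,a_i)_{i\le q}$ in $v'$, where $0\le q\le w$.

Each $a_i$ has $\ell_x(a_i)=s$. By (10) and $\nu(U_x)>w\tau$, some $u_0\in U_x$ has $sf_{u_0}(a_i)>0$ for all $i\le q$. Since $x(p)=-s$, we also have $sf_{u_0}(p)<0$. Each of $u_1,\dots,u_q$ took branch $s$, so $sf_{u_i}(p)>0$. Adding the pair $(u_0,p)$ gives an $s$-matching of size $q+1$ in $v$.

**Proof of (S4).** A pattern outside $X$ contributes at most $4w\tau$, by (E2).

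Let $x\in X^s$. If $Q\setminus D^s$ is empty, no user of $U_x$ is lost. Otherwise every question of $Q\setminus D^s$ has $\ell_x(a)=s$. By Lemma 2.1(2), this set contains at most $w$ questions on which every user attains the minimum of $sf_u$ over the set. A lost user of $U_x$ has $sf_u(a)\le\theta_u$ for one of these questions. By (10), such users have probability at most $w\tau$.

Summing over at most $(k+1)^w$ patterns proves (S4). □
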